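# The Limits of Label-Efficient Conformal Prediction: Minimax Regret With and Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction needs labeled calibration data, and more labels tend to buy smaller prediction sets. Ilyas et al. (2026) asked when to stop buying labels for a pool of $n$ points. Under a monotone density ratio assumption, they obtained regret $\tilde O(n^{2/3})$ against the best fixed calibration size. We determine how far this guarantee can be improved and what happens without the assumption. We keep their anytime-valid thresholds and their definition of regret, and fix the confidence level and a miscoverage level $\alpha\le 1/5$.

Without the assumption, there are two fixed binary instances with smooth score densities such that no stopping rule is no-regret on both. If the benchmark must use at least $\log n$ labels, sublinear regret becomes possible on all instances, but the minimax rate is only $\Theta(n/(\log\log n)^{1/3})$. With the assumption, the minimax regret is $\Theta(n^{2/3}/(\log\log n)^{1/6})$, so the exponent $2/3$ is optimal in the worst case. One stopping rule attains both rates without knowing whether the assumption holds. The same minimax rates hold for PAC labeling.

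## 1. Introduction

A split conformal predictor includes every label whose nonconformity score falls below a threshold. To guarantee coverage $1-\alpha$ with high probability from $m$ calibration points, the threshold is set at the empirical quantile of level $1-\alpha+r_m$. The bonus $r_m$ shrinks roughly like $m^{-1/2}$. When labels are expensive, the choice of $m$ trades labeling cost against set size.

Ilyas et al. (2026) formalized this tradeoff as a stopping problem. Their guarantee assumes that the density of true-label scores, divided by the density of random-label scores, is non-increasing. Labels then have diminishing returns, and it suffices to stop when the next label no longer pays for itself.

The coverage guarantee needs no such assumption, so it is natural to ask whether the cost guarantee does. The assumption fails if some range of scores contains many wrong labels and almost no true ones, while true labels reappear at higher scores. We call such a range a *dead zone*. Prediction sets shrink abruptly once the threshold can be moved across it. A stopping rule must decide, long in advance, whether that moment is worth waiting for.

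We show that this changes the problem completely. For $\alpha\le1/5$, a fixed confidence level, and the anytime-valid bonus, our results give the following rates.

| Instances | Benchmark sizes | Minimax regret |
|---|---|---|
| All | all $m$ | $\Theta(n)$ |
| All | $m\ge\log n$ | $\Theta\big(n/(\log\log n)^{1/3}\big)$ |
| Monotone density ratio | all $m$ | $\Theta\big(n^{2/3}/(\log\log n)^{1/6}\big)$ |

The iterated logarithms appear in the denominator for a reason. The anytime-valid bonus exceeds the typical sampling error by a factor of order $\sqrt{\log\log n}$. A rule can therefore estimate where the threshold is heading some time before it gets there.

**Contributions and roadmap.** After recalling the model in Section 3, we proceed as follows.

1. In Section 4.1, we characterize the fixed instances to which the no-regret guarantee can be extended.
2. In Section 4.2, we give a stopping rule and state the minimax rates, including their dependence on the confidence level.
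3. In Section 5, we analyze the rule and describe three families of hard instances.
4. In Section 6, we transfer the minimax rates to PAC labeling.

## 2. Related Work

**Conformal prediction with costly labels.** The closest work is Ilyas et al. (2026). We take from it the model, the parameterization by set size, the oracle cost, and the link between monotonicity and convexity. It gives no lower bound and no cost guarantee without monotonicity. Its coverage guarantee builds on Vovk (2012) and Howard et al. (2021). Xu et al. (2024) study anytime-valid risk control with active labeling. Candès et al. (2025) introduced PAC labeling, and Zeng et al. (2026) optimize annotation cost for a given calibration set. Lower bounds for online conformal prediction (Liang et al., 2026; Gui et al., 2026) concern drift and long-run coverage, rather than the decision to stop labeling.

**Choosing a sample size sequentially.** Regret against the best fixed sample size goes back to Robbins (1959). For estimating a mean, Chow & Martinsek (1982) proved bounded regret and Woodroofe (1985) proved local minimax bounds. Planning from a pilot sample goes back to Stein (1945). Dimitrakakis & Savu-Krohn (2007) stop labeling using a Bayesian model of the learning curve. Our dead-zone instances resemble ski rental (Karlin et al., 1988), except that waiting also reveals information. The cube-root balance they produce is familiar from costly exploration in partial monitoring (Cesa-Bianchi et al., 2006). We analyze them with the standard two-point method (Tsybakov, 2009).

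## 3. Problem Formulation

Fix $0<\alpha\le1/5$. An *instance* consists of a law $\mathcal D$ on $\mathcal X\times\mathcal Y$, with $2\le|\mathcal Y|=K<\infty$, and a known score $s$. The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. from $\mathcal D$.

### 3.1. Split Conformal Prediction

Let $S^\star=s(X,Y)$ have CDF $F$, and let $\hat F_m$ be its empirical CDF from the first $m$ pairs. Let $S=s(X,\tilde Y)$, where $\tilde Y$ is an independent uniform label. Then $\beta(q)=\Pr(S>q)$ is the expected fraction of labels excluded by threshold $q$. Quantile functions are left-continuous on $(0,1)$, and equal $-\infty$ at levels $\le0$ and $+\infty$ at levels $\ge1$.

After $m$ labels, the threshold is $\hat q_m=\hat F_m^{-1}(1-\alpha+r_m)$, where

$$r_m=\sqrt{\Lambda_m/m},\qquad \Lambda_m=\kappa\log\log(2m)+\lambda,\qquad 0\le\kappa\le1,\quad\lambda\ge1 .$$

This covers both bonuses in Ilyas et al. (2026):

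- The *anytime-valid bonus* has $\kappa=0.85^2$ and $\lambda=0.72\,\kappa\log(10.4/\delta)$. Its coverage guarantee holds for all $m$ simultaneously, so it applies to every stopping rule.
- The *Hoeffding bonus*, for $\delta\le1/4$, has $\kappa=0$ and $\lambda=\frac12\log(2/\delta)$.

### 3.2. Cost and Regret

Write $\sigma_m=\mathbb E\beta(\hat q_m)$. The expected cost of size $m$, and the corresponding *gain*, are

$$C(m)=m+(n-m)(1-\sigma_m),\qquad G(m)=n-C(m)=(n-m)\sigma_m .$$

A stopping rule sees all $n$ covariates, may randomize, queries labels in order, and stops at some $\hat m\in\{1,\dots,n\}$.

**Definition 3.1** (Regret). For an integer $\ell\ge1$, let
$$R_\ell=\mathbb E[C(\hat m)]-\min_{\ell\le m\le n}C(m).$$
A sequence of rules, one for each $n$, is *no-regret* on an instance if $R_1/\min_mC(m)\to0$.

The case $\ell=1$ is Definition 3.3 of Ilyas et al. (2026). Expected coverage is at least $1-\alpha$, so $n(1-\alpha)/K\le C(m)\le n$. No-regret therefore means $R_1=o(n)$. We restate their Assumption 4.4.

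**Assumption 3.2** (Monotone density ratio). On an interval carrying the law of $S$, the scores $S^\star$ and $S$ have continuous densities, $f_S>0$, and $f_{S^\star}/f_S$ is non-increasing.

Finally, let
$$\pi(m)=\Pr\big(\mathrm{Bin}(m,1-\alpha)\ge m(1-\alpha+r_m)\big)$$
if $r_m<\alpha$, and $\pi(m)=0$ otherwise. For continuous scores, this is the probability that size $m$ undercovers. Put $\pi_\ell=\sup_{m\ge\ell}\pi(m)$. By Hoeffding's inequality, $0<\pi_\ell\le e^{-2\Lambda_\ell}$.

## 4. Optimal Stopping Rules

### 4.1. The Reach of the No-regret Guarantee

For a fixed instance and bonus, define
$$\Gamma(\mathcal D)=\sup_m\sigma_m-\lim_{m\to\infty}\sigma_m .$$
This is the advantage of the best finite calibration set over a very large one.

**Theorem 4.1** (Fixed instances). *Fix the bonus. Fix a score and a covariate law for which $S$ has a continuous positive density on an interval carrying its law. Let $\mathcal D_0$ have uniform labels independent of $X$; it satisfies Assumption 3.2.*

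1. *If a sequence of rules is no-regret on $\mathcal D_0$, then $\liminf_n R_1/n\ge\Gamma(\mathcal D)$ for every $\mathcal D$ with this covariate law.*
2. *The rule $\hat m=\lceil\sqrt n\rceil$ has $R_1/n\to\Gamma(\mathcal D)$ on every instance.*
3. *Some binary instance with smooth positive score densities on $[0,1]$ has $\Gamma(\mathcal D)>0$.*

Thus, for such a score and covariate law, $\{\Gamma=0\}$ is the unique largest class to which a no-regret guarantee under Assumption 3.2 can be extended.

### 4.2. Design of the Stopping Rule

Define the *exclusion curve* and its estimate from $j$ labels by
$$b(x)=\beta\big(F^{-1}(1-\alpha+x)\big),\qquad \hat b_j(x)=\hat\beta\big(\hat F_j^{-1}(1-\alpha+x)\big),$$
where $\hat\beta(q)=\frac1{nK}\sum_{i\le n}\sum_y\mathbf 1\{s(X_i,y)>q\}$ uses no labels. Both curves are non-increasing. Set
$$c=\sqrt{\Lambda_n},\qquad g=n^{-1/4},\qquad w_1=\lceil n^{2/3}c^{-1/3}\rceil,\qquad w_2=\lceil nc^{-2/3}\rceil .$$
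Let $B$ be the smallest number of the form $2^iw_1$, with integer $i\ge0$, that is at least $2(5nc/\alpha^2)^{2/3}$.

**Algorithm 1** (Replanning)

1. Query $w_1$ labels.
2. If $\hat b_{w_1}(-g)-\hat b_{w_1}(g)\le1/c$, use the *short-range mode*: $w=w_1$ and $H_j=\min\{10j,B\}$. Otherwise use the *long-range mode*: $w=w_2$ and $H_j=n$.
3. For checkpoints $j=w,2w,4w,\dots$:
   - Query labels up to $j$.
   - Let $\hat k_j$ maximize $(n-k)\hat b_j(r_k)$ over $k\in\{j,\dots,H_j\}$.
   - If $\hat k_j\le2j$, query labels up to $\hat m=\min\{n,\hat k_j+w\}$ and stop.

The rule commits to a size only when that size is near. The last $w$ labels protect it from stopping just before an abrupt improvement.

**Theorem 4.2** (Main Theorem). *There is a constant $\Lambda_\star=\Lambda_\star(\alpha)$ such that, if $\Lambda_\star\le\Lambda_n\le n^{1/10}$ and $1\le\ell\le n^{1/4}$, then*

$$\inf_{\rm rules}\ \sup_{\text{all instances}}R_\ell\ \asymp\ n\big(\pi_\ell+\Lambda_n^{-1/3}\big),$$

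$$\inf_{\rm rules}\ \sup_{\text{Assumption 3.2}}R_1\ \asymp\ n^{2/3}\Lambda_n^{-1/6}.$$

*The implied constants depend only on $\alpha$. Algorithm 1 attains both upper bounds. Both lower bounds hold with $K=2$, even if the rule knows the covariate law.*

For the anytime-valid bonus with fixed $\delta$, the conditions on $\Lambda_n$ hold for all large $n$. Here $\pi_1$ is a positive constant, while $\pi_{\lceil\log n\rceil}\le(\log\log n)^{-1.4}$. This gives the table in Section 1.

For the Hoeffding bonus with fixed, sufficiently small $\delta$, the first rate is $\Theta(n)$ for every allowed $\ell$. The sublinear rate in the table therefore depends on the extra conservatism of anytime validity.

## 5. Analysis of the Stopping Rule

In this section we assume the conditions of Theorem 4.2, so $n\ge c^{20}$. The symbols $\lesssim$ and $O$ hide constants depending only on $\alpha$. The symbol $o(1)$ denotes a quantity tending to zero, uniformly, as $\Lambda_\star\to\infty$. Proofs are in Appendices A and B.

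### 5.1. Estimation Error as Delay

Define the oracle gain, for real $k$, and the best remaining oracle gain by
$$\bar G(k)=(n-k)_+\,b(r_k),\qquad W_j=\sup_{k\ge j}\bar G(k).$$
Since $b$ may jump, its value at a given point cannot be estimated accurately. However, $\hat b_j$ is accurate up to a small shift of its argument, and such a shift can be offset by waiting.

**Lemma 5.1** (Delay). *Let $n^{1/4}\le k\le H\le2n$ and $\eta\ge0$, and suppose $d:=6H^{3/2}\eta/c\le H$. Then $r_{k+d}\le r_k-\eta$. With $k'=\lceil k+d\rceil$,*
$$(n-k)_+b(r_k-\eta)\le\bar G(k+d)+d,\qquad (n-k')_+b(r_{k'}+\eta)\ge\bar G(k)-d-1 .$$

This explains both rates. Planning as far as $n$ from $w$ labels costs $w+n^{3/2}/(c\sqrt w)$, which is minimized at $w\asymp w_2$. Under monotonicity, it suffices to look a constant factor ahead, from sizes $j\lesssim(nc)^{2/3}$. The delay is then about $j/c\lesssim w_1$.

Call an instance *concave* if $b$ is concave on $(-\infty,\alpha]$. Assumption 3.2 implies this (Appendix A.1).

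**Lemma 5.2** (Benchmark).

*(a) On every instance, $\max_{\ell\le m\le n}G(m)\le W_{w_2}+n\pi_\ell+O(w_2)$.*

*(b) On concave instances, $G(m)\le\bar G(m\vee16w_1)+O(w_1)$ for all $m$, and $G(m)\ge\bar G(m)-O(n/\sqrt m)$ for $m\ge w_1$.*

**Lemma 5.3** (Replanning). *Run Step 3 of Algorithm 1 in a fixed mode. Then $\mathbb E(W_w-G(\hat m))_+\lesssim w$ holds for the long-range mode on every instance, and for the short-range mode on every concave instance.*

### 5.2. Hard Instances

The first construction places a dead zone so that crossing it takes about $n/5$ labels and almost exactly breaks even. Learning whether it is worthwhile takes about $w_2$ labels, which are wasted if it is not.

**Lemma 5.4** (Dead zones). *Every rule has $R_\ell\gtrsim w_2$ on some binary instance with smooth positive score densities.*

In the second, a small calibration set occasionally reaches a low threshold by luck. A rule cannot tell whether to take this chance or wait for a sure gain.

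**Lemma 5.5** (Lucky calibration sets). *Every rule has $R_\ell\ge\frac37n\pi_\ell-o(w_2)$ on some binary instance.*

The third satisfies Assumption 3.2. A kink in $b$ gives $\bar G$ a sharp peak whose location is uncertain by about $w_1$.

**Lemma 5.6** (Kinks). *Every rule has $R_1\gtrsim w_1$ on some binary instance satisfying Assumption 3.2.*

*Proof sketch of Theorem 4.2.* Lemmas 5.4–5.6 give the lower bounds. Lemmas 5.2 and 5.3 give the upper bounds for the appropriate mode. On concave instances, the test in Step 2 passes with high probability. On other instances, passing the test indicates that little can be gained by waiting. Appendix B.4 gives the full proof. $\square$

## 6. Connection to PAC Labeling

In PAC labeling, each point has a cheap label $\hat Y$ and an uncertainty $U\in[0,1)$. In the reduction of Ilyas et al. (2026), the true-label score is $S^\star=(1-U)\mathbf 1\{Y\ne\hat Y\}$. An expert labels the calibration points and every other point with $1-U\le\hat q_m$. The expected number of expert labels is
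$$Q(m)=m+(n-m)\big(1-\mathbb E\beta(\hat q_m)\big),\qquad\text{where now }\beta(q)=\Pr(1-U>q).$$

**Theorem 6.1.** *Under the conditions of Theorem 4.2, its two rates hold with $Q$ in place of $C$. In the second rate, Assumption 3.2 is replaced by the condition that $U$ has a continuous CDF and $\Pr(Y\ne\hat Y\mid U=u)$ is non-decreasing in $u$.*

The proof is in Appendix C.

## A. Proofs of the Upper-Bound Lemmas

### A.1. Preliminaries

**The bonus.** For real $k\ge4$,
$$-\frac{kr_k'}{r_k}=\frac12\Big(1-\frac{\kappa}{\Lambda_k\log2k}\Big)\in\Big[\frac14,\frac12\Big].$$
Hence
$$r_{k'}\le(k/k')^{1/4}r_k\qquad(4\le k\le k').\tag{1}$$
If $r_m<\alpha$, then $m>25$ and $\Lambda_m\ge1$, so $r_m\ge2/m$. For $n^{1/4}\le k\le n^2$ we have $|\Lambda_k-c^2|\le\log4$. Under the conditions of Theorem 4.2, uniformly on this range,
$$r_k=(1+o(1))\,ck^{-1/2},\qquad -r_k'=(1+o(1))\,\tfrac c2k^{-3/2}.\tag{2}$$
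In particular $r_{w_1}\lesssim n^{-0.275}=o(g)$. Also $B\asymp cw_1=o(w_2)$ and $n/w_1^2\le c^{-6}$.

**Fixed sizes.** If $r_m<\alpha$, let $1-\alpha+Z_m$ be the $\lceil m(1-\alpha+r_m)\rceil$-th smallest of $m$ independent uniforms. Otherwise let $Z_m=r_m$. The quantile transform gives
$$\sigma_m=\mathbb Eb(Z_m),\qquad\pi(m)=\Pr(Z_m\le0).$$
Hoeffding's inequality for binomials, its integral over $t>0$, and the Beta mean give
$$\Pr\big(\pm(Z_m-r_m)\ge t\big)\le e^{-2mt^2},\qquad \mathbb E(Z_m-r_m)^2\le\frac1m,\qquad \mathbb EZ_m\ge r_m-\frac1m.\tag{3}$$
When $r_m<\alpha$, the density of $Z_m$ is at most $m$.

**Estimates.** Let $\eta_j=\|\hat F_j-F\|_\infty$ and $\zeta=\|\hat\beta-\beta\|_\infty$. The DKW inequality (Massart, 1990) states that $\Pr(\eta_j>t)\le2e^{-2jt^2}$. Thus $\mathbb E\eta_j^2\le1/j$. The function $\hat\beta$ is the conditional expectation, given the covariates, of an empirical survival function of $S$. Jensen's inequality therefore gives $\mathbb E\zeta^2\le1/n$. Inverting $\|\hat F_j-F\|_\infty=\eta_j$ yields
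$$b(x+\eta_j)-\zeta\le\hat b_j(x)\le b(x-\eta_j)+\zeta\qquad\text{for all }x.\tag{4}$$

**Concavity.** The following is essentially Lemma 5.2 of Ilyas et al. (2026). Under Assumption 3.2, the density ratio is positive from the left end of the interval until $F$ reaches $1$. So $b(x)\to1$ as $x\downarrow\alpha-1$. On $(\alpha-1,\alpha)$, the derivative $b'(x)$ equals $-f_S/f_{S^\star}$ at $F^{-1}(1-\alpha+x)$, which is non-increasing. The instance is therefore concave.

On any concave instance, $b(\alpha-1)=1$ and $b(\alpha)=0$. It follows that $b\ge\alpha/2$ and $|b'|\le2/\alpha$ on $(-\infty,\alpha/2]$. Since $0\le b\le1$,
$$b(x)-b(y)\le\tfrac4\alpha(y-x)_+\qquad\text{for all }x\le\alpha/4\text{ and all }y.\tag{5}$$

### A.2. Proof of Lemma 5.1

By (2), $-r'_u\ge c/(6H^{3/2})$ for $u\in[k,2H]$, because $2^{5/2}<6$. Hence $r_{k'}\le r_{k+d}\le r_k-\eta$. The other two inequalities follow because $b$ is non-increasing with values in $[0,1]$. $\square$

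### A.3. Proof of Lemma 5.2

*(a)* Write $w=w_2$. For $m\ge w$, put $d=6n^{3/2}|Z_m-r_m|/c$. Lemma 5.1 gives $(n-m)b(Z_m)\le W_w+d$, and this is trivial if $d>n$. By (3), $\mathbb Ed\le6n^{3/2}/(c\sqrt w)\le6w$.

For $m<w$,
$$G(m)\le nb(r_{16w})+n\Pr(Z_m<r_{16w})\le W_w+16w+n\Pr(Z_m<r_{16w}).$$
If $m\ge n^{1/4}$, then $r_{16w}\le r_m/2$ by (1). By (3), the probability is at most $4/\Lambda_m\lesssim c^{-2}$. If $\ell\le m<n^{1/4}$, the density bound shows that it is at most $\pi_\ell+mr_{16w}$. Here $mr_{16w}\lesssim c^{4/3}n^{-1/4}\le c^{-2/3}$.

*(b)* Write $w=w_1$. For the first claim we may assume $r_m<\alpha$, since otherwise $G(m)=0$. Jensen's inequality and (3) give $\sigma_m\le b(r_m-1/m)$. If $m<w$, then $r_m-1/m\ge r_m/2\ge r_{16w}$. If $m\ge w$, then (5) gives $\sigma_m\le b(r_m)+O(1/w)$. In both cases,
$$\sigma_m\le b(r_{m\vee16w})+O(1/w).$$
Multiply by $n-m$ and use $n/w\le w$. The second claim follows from (5), with $x=r_m$ and $y=Z_m$, and from (3). $\square$

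### A.4. Proof of Lemma 5.3

Let $\hat W_j=(n-\hat k_j)\hat b_j(r_{\hat k_j})$, and let $J$ be the checkpoint at which the rule commits. Sums over $j$ run over all possible checkpoints. These satisfy $j\le n$ in the long-range mode and $j\le B/2$ in the short-range mode. In either mode there are $O(\log c)$ of them.

**Step 1: Long-range planning.** Put $d_j=6n^{3/2}\eta_j/c$ and $\epsilon_j=d_j+1+n\zeta$. Lemma 5.1 with $H=n$, together with (4), gives
$$\hat W_j\ge W_j-\epsilon_j,\qquad\qquad \hat k_j>2j\ \Longrightarrow\ W_{2j}\ge\hat W_j-\epsilon_j.\tag{6}$$
For the first inequality, compare any $k\in[j,n]$ with the candidate $k'=\lceil k+d_j\rceil$. If $k'>n$, use $\bar G(k)\le d_j+1$ and $\hat W_j\ge0$ instead. For the second, use $\hat W_j\le\bar G(\hat k_j+d_j)+\epsilon_j$. Both are trivial if $d_j>n$.

Chaining (6) gives $W_w-\hat W_J\le2\sum_j\epsilon_j$, and
$$\mathbb E\sum_j\epsilon_j\lesssim\frac{n^{3/2}}{c\sqrt w}+\sqrt n\log c\lesssim w .$$

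**Step 2: Short-range planning.** On a concave instance, $\bar G$ is Lipschitz on $[w,n]$. Almost everywhere,
$$\bar G'(k)=-b(r_k)+(n-k)\,|b'(r_k)|\,|r_k'|.\tag{7}$$
For $k\ge B/2$, this is at most $-\alpha/2+2nc/(\alpha k^{3/2})\le-\alpha/10$. So any maximizer $k^*$ of $\bar G$ on $[j,n]$ satisfies $k^*\le B/2$.

Suppose $k^*>8j$. The left derivative at $k^*$ is nonnegative, so the second term of (7), taken from the left at $k^*$, is at least $b(r_{k^*})$. For $k\in[j,4j]$ that term is at least twice as large, by concavity and (2). Also $b(r_k)\le b(r_{k^*})$. Hence
$$k^*>8j\ \Longrightarrow\ \bar G'\ge\alpha/2\ \text{ a.e. on }[j,4j].\tag{8}$$

Now put $d_j=6(10j)^{3/2}\eta_j/c$ and $\epsilon_j=d_j+1+n\zeta$. Let $\mathcal E$ be the event that $\epsilon_j\le\alpha j/5$ for all $j$. On $\mathcal E$, apply (4) and Lemma 5.1 with $H=10j$.

- If $k^*\le8j$, then $\lceil k^*+d_j\rceil\le H_j$. So (6) holds as in Step 1.
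- If $k^*>8j$, then $W_{2j}=W_j$, $H_j=10j$, and $\hat W_j\ge\bar G(4j)-\epsilon_j$. By (8), each candidate $k\le2j$ has estimated gain at most
$$\bar G(k+d_j)+\epsilon_j\le\bar G(4j)-\alpha j/2+\epsilon_j<\hat W_j.$$
So the rule continues.

Thus $W_w-\hat W_J\le2\sum_j\epsilon_j$ on $\mathcal E$. Since $\mathbb E\epsilon_j^2\lesssim j^2/c^2+n$,
$$\mathbb E\sum_j\epsilon_j\lesssim B/c+\sqrt n\log c\lesssim w,\qquad\Pr(\mathcal E^c)\lesssim c^{-2}\log c .$$
We always have $w\le\hat m\le B+w$ and $W_w\le nb(0)$. So (3) and (5) give the deterministic bound
$$W_w-G(\hat m)\lesssim B+nr_w\lesssim c^{3/2}w.$$
The event $\mathcal E^c$ therefore contributes $O(wc^{-1/2}\log c)=O(w)$ to $\mathbb E(W_w-G(\hat m))_+$.

**Step 3: Executing the plan.** It remains to prove $\mathbb E(\hat W_J-G(\hat m))_+\lesssim w$. If $\hat k_J+w>n$, then $\hat W_J\le w$.

Otherwise, put $\tau_j=cw/(20j^{3/2})$. Lemma 5.1 with $H=2J$ gives $r_{\hat m}\le r_{\hat k_J}-\tau_J$. Given the data, draw a fresh variable $Z$ with the law of $Z_m$ at $m=\hat m$. By (4),
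$$\hat W_J-G(\hat m)\le w+n\zeta+n\,\mathbb E_Z\big[b(r_{\hat k_J}-\eta_J)-b(Z)\big]_+ .$$
Let $y=\eta_J+|Z-r_{\hat m}|$. Then $Z-(r_{\hat k_J}-\eta_J)\le y-\tau_J$, so the bracket vanishes unless $y>\tau_J$. It is therefore at most $y^2/\tau_J^2$. On concave instances, (5) shows that it is also at most $4y^2/(\alpha\tau_J)$.

We have $\mathbb E_Zy^2\le2(\eta_J^2+1/J)$. Bound the term at $J$ by the sum over all checkpoints and take expectations. In the long-range mode, the result is of order
$$n\sum_j\frac1{j\tau_j^2}\lesssim\frac{n^3}{(cw_2)^2}\le w_2 .$$
In the short-range mode, it is of order
$$n\sum_j\frac1{j\tau_j}\lesssim\frac{n\sqrt B}{cw_1}\lesssim w_1 .$$
Finally, $n\mathbb E\zeta\le\sqrt n\le w$. $\square$

## B. Proofs of the Lower Bounds and of the Theorems in Section 4

**A binary family.** For $p:[0,\frac12]\to[0,1]$, let $X$ be uniform on $[0,\frac12]$ and set
$$s(x,0)=x,\qquad s(x,1)=1-x,\qquad\Pr(Y=1\mid X=x)=p(x)/2 .$$
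Then $S$ is uniform on $[0,1]$. The variable $1-S^\star$ has density $p$, extended by $p(v)=2-p(1-v)\ge1$ for $v>\frac12$. Hence
$$b(x)=\max\Big\{v\in[0,1]:\int_0^vp\le\alpha-x\Big\}\qquad(x<\alpha).\tag{9}$$
If $p$ is non-decreasing, the instance is concave. If it is also continuous with $p(\frac12)=1$, Assumption 3.2 holds.

For fixed $n$ and a fixed rule, each $\sigma_m$ and the law of $\hat m$ are continuous in $p\in L^1$. Indeed, they are given by expectations of bounded functions of finitely many samples. So the regret is continuous too. Lower bounds for step functions $p$ therefore transfer to smooth positive functions equal to $1$ near $\frac12$, with monotonicity preserved when present.

**Testing.** We use the Bretagnolle–Huber inequality (see Tsybakov, 2009):
$$P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$
In each pair below, the covariate laws agree. Where the label probabilities differ, they are bounded away from $0$ and $1$ in terms of $\alpha$. If they differ by $O(\Delta)$, everything the rule sees through label $j$ has divergence $O(j\Delta^2)$.

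**Two estimates.** Let $m_1=\lceil n^{2/3}\rceil=o(w_2)$. Then
$$\Pr(Z_m\le2g)\le\tfrac17\quad(m\le n^{1/4}),\qquad\qquad\Pr(Z_{m_1}>g)=o(c^{-2/3}).\tag{10}$$
The first probability is zero if $r_m\ge\alpha$. Otherwise, (3) bounds it by $\exp(-2(1-2n^{-1/8})^2)=e^{-2}+o(1)$. The second is at most $4/(m_1g^2)\le4n^{-1/6}$, since $r_{m_1}\le g/2$.

### B.1. Proof of Lemma 5.4

Write $w=w_2$, $k_\pm=n/5\pm w$, and $\rho_\pm=r_{k_\pm}\le g$. For $\rho\in\{\rho_+,\rho_-\}$, take
$$p=4(\alpha-\rho-g)\,\mathbf 1_{[0,1/4]}+\mathbf 1_{[2/5,\,2/5+g]} .$$
By (9),
$$b(x)\in\begin{cases}[0,\ 1/4]&x>\rho+g,\\ [2/5,\ 2/5+g]&\rho<x\le\rho+g,\\ [1/2,\ 1/2+\rho-x]&x\le\rho.\end{cases}$$

**Step 1: Small sizes.** By (10), $G(m)\le n(\frac14+\frac34\cdot\frac17)=\frac5{14}n$ for $m\le n^{1/4}$, whereas $G(m_1)\ge\frac25n-o(w)$. So $G$ is maximized above $n^{1/4}$, and $R_\ell=R_1$.

**Step 2: Larger sizes.** For $m>n^{1/4}$, (3) gives $\mathbb E(\rho-Z_m)_+\le\rho+n^{-1/8}=o(c^{-2/3})$. Therefore
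$$G(m)\le(n-m)\big(\tfrac25+\tfrac1{10}\Pr(Z_m\le\rho)\big)+o(w).\tag{11}$$
If also $m\le k_\pm-w/4$, then (1) gives $r_m-\rho_\pm\ge r_mw/(16n)$. Thus $\sqrt m\,(r_m-\rho_\pm)\gtrsim c^{1/3}$, and the probability in (11) is $o(c^{-2/3})$ by (3). Hence
$$G(m)\le\tfrac25(n-m)+o(w)\qquad(n^{1/4}<m\le k_\pm-w/4).\tag{12}$$

**Step 3: The instances require opposite decisions.** Under $\rho_+$, every $m\ge w$ has
$$G(m)\le\tfrac25n-\tfrac38w+o(w).$$
This follows from (12) for $m\le k_+-w/4$, and from (11) for larger $m$. Comparing with $m_1$, stopping at $\hat m\ge w$ loses at least $w/3$.

Under $\rho_-$, take $m=\lceil k_-+w/4\rceil$. By (2), $\sqrt m\,(\rho_--r_m)\gtrsim c^{1/3}$, so $\Pr(Z_m>\rho_-)=o(c^{-2/3})$. Thus
$$G(m)\ge\tfrac25n+\tfrac38w-o(w).$$
By Step 1 and (12), stopping at $\hat m<w$ loses at least $w/3$.

**Step 4: Testing.** The event $\{\hat m<w\}$ is decided by label $w$. The divergence up to then is of order at most
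$$w(\rho_--\rho_+)^2\lesssim c^2w^3/n^3\lesssim1.$$
So the two regrets sum to $\Omega(w)$. Smoothing $p$ completes the proof. $\square$

### B.2. Proof of Lemma 5.5

Use a single covariate value, with $s(x,y)=y\in\{0,1\}$ and $\Pr(Y=1)=\alpha-\rho$. Then
$$G(m)=\tfrac12(n-m)\Pr(Z_m\le\rho).$$
Compare $\rho=0$ and $\rho=g$, with laws $P,P'$ and regrets $R_\ell,R_\ell'$. Let $\mathcal E=\{\hat m\le n^{1/4}\}$.

For $m>n^{1/4}$ we have $\pi(m)\le e^{-2\Lambda_m}\le16e^{-2c^2}=o(c^{-2/3})$. So the benchmark gain for $\rho=0$ is at least $\frac n2\pi_\ell-o(w_2)$. For $\rho=g$ it is at least $G(m_1)\ge\frac n2-o(w_2)$. With (10), this gives
$$R_\ell\ge\tfrac n2\pi_\ell-\tfrac n{14}P(\mathcal E)-o(w_2),\qquad R_\ell'\ge\tfrac{3n}7P'(\mathcal E)-o(w_2).$$
Pinsker's inequality yields $|P(\mathcal E)-P'(\mathcal E)|\lesssim n^{1/8}g=o(c^{-2/3})$. Hence
$$\max\{R_\ell,R'_\ell\}\ge\tfrac67R_\ell+\tfrac17R_\ell'\ge\tfrac37n\pi_\ell-o(w_2).\qquad\square$$

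### B.3. Proof of Lemma 5.6

Write $w=w_1$, $\theta=\sqrt{4\alpha}<1$, and $\mu=(2nc/\theta)^{2/3}\asymp cw$. For a constant $t=t(\alpha)$ chosen below, let $k_0=\mu$, $k_1=\mu+2tw=(1+o(1))\mu$, and $\rho_i=r_{k_i}$.

Instance $i$ has $p=4(\alpha-\rho_i)$ on $[0,\frac14]$ and $p=1$ on $(\frac14,\frac12]$. It is concave. By (9), $b(\rho_i)=\frac14$. Moreover, $|b'|=1$ on $(0,\rho_i)$ and $|b'|\ge\theta^{-2}$ on $(\rho_i,\alpha)$.

By (2), $n|r'_\mu|=(1+o(1))\theta/4$. Equations (2) and (7) then give
$$\bar G'\ge\tfrac14(\theta^{-1}-1)-o(1)\ \text{ on }(w,k_i),\qquad \bar G'\le-\tfrac14(1-\theta)+o(1)\ \text{ on }(k_i,n).$$
With $\gamma=(1-\theta)/5$, it follows that $\bar G(k)\le\bar G(k_i)-\gamma|k-k_i|$ on $[w,n]$.

Apply Lemma 5.2(b) at $m$ and at $\lceil k_i\rceil$, noting that $n/\sqrt\mu\lesssim w$. For every $m$,
$$\max G-G(m)\ge\gamma\,\big|(m\vee16w)-k_i\big|-Aw ,$$
where $A$ depends only on $\alpha$. Choose $t=(A+1)/\gamma$, and let $\mathcal E=\{\hat m\le\mu+tw\}$.

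The rule loses at least $w$ on $\mathcal E^c$ in instance $0$, and on $\mathcal E$ in instance $1$. The divergence through label $\mu+tw$ is of order at most
$$\mu(\rho_0-\rho_1)^2\lesssim t^2(cw/\mu)^2\lesssim1.$$
So the two regrets sum to $\Omega(w)$. Monotone smoothing of $p$ gives instances satisfying Assumption 3.2. $\square$

### B.4. Proof of Theorem 4.2

Averaging the bounds of Lemmas 5.4 and 5.5 gives the first lower bound. Lemma 5.6 gives the second.

For the upper bounds, let $\mathcal E_0=\{\eta_{w_1}\le g/2,\ \zeta\le g/2\}$. Since $w_1g^2\ge n^{0.15}$,
$$\Pr(\mathcal E_0^c)\le2e^{-w_1g^2/2}+4/(ng^2)\lesssim n^{-1/2}.$$
Gains lie in $[0,n]$, so $\mathcal E_0^c$ contributes $O(\sqrt n)$ to the regret.

*Concave instances.* On $\mathcal E_0$, (4) and (5) bound the test statistic by $(12/\alpha+1)g\le1/c$. So the short-range mode is chosen. Lemmas 5.2(b) and 5.3 give $R_1\lesssim w_1$.

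*Arbitrary instances.* By Lemma 5.2(a), it suffices to show $\mathbb E(W_{w_2}-G(\hat m))_+\lesssim w_2$. Lemma 5.3 bounds the contribution from runs that choose the long-range mode.

Suppose the short-range mode is chosen and $\mathcal E_0$ holds. Then (4) gives $b(0)-b(g/2)\le1/c+g$. Each $m\in[w_1,B+w_1]$ has $r_m\le g/4$, so (3) gives $\sigma_m\ge b(g/2)-16n^{-0.15}$. Since $W_{w_2}\le nb(0)$,
$$W_{w_2}-G(\hat m)\le n\big(1/c+g+16n^{-0.15}\big)+B+w_1\lesssim w_2 .\qquad\square$$

### B.5. Proof of Theorem 4.1

Here the instance and bonus are fixed, and limits are in $m$ or $n$. By (3), $Z_m\to0$ in probability. The central limit theorem shows that $\pi(m)=\Pr(Z_m\le0)$ converges. Since $b$ has one-sided limits at $0$ and $Z_m$ eventually has a density, $\sigma_\infty=\lim_m\sigma_m$ exists. Also $\max_{m\le n}G(m)/n\to\sup_m\sigma_m$. This proves part 2.

*Part 1.* Under $\mathcal D_0$, we have $b(x)=\alpha-x$ on $[\alpha-1,\alpha]$. By (3), $\sigma_m<\alpha=\sigma_\infty$ for every $m$. No-regret therefore forces $\Pr_{\mathcal D_0}(\hat m\le k)\to0$ for each fixed $k$.

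Given the covariates, the likelihood ratio of $k$ labels under $\mathcal D$ relative to $\mathcal D_0$ is at most $K^k$. So $\hat m\to\infty$ in probability under $\mathcal D$ as well. Hence $\limsup_n\mathbb EG(\hat m)/n\le\sigma_\infty$, which proves the claim.

*Part 3.* In the binary family, take $p=4\alpha\mathbf 1_{[0,1/4]}$. Then $b(x)\ge\frac12$ for $x\le0$, and $b(x)\ge\frac14-\frac x{4\alpha}$ for $x>0$. By (3),
$$\sigma_m\ge\frac14+\frac{\pi(m)}4-\frac{r_m+m^{-1/2}}{4\alpha}.$$
The Berry–Esseen theorem gives
$$\pi(m)\ge1-\Phi\Big(\sqrt{\Lambda_m/(\alpha(1-\alpha))}\Big)-O(m^{-1/2}).$$
For large $m$, this is at least a fixed negative power of $\log m$. So $\sigma_m>\frac14$ for some $m$.

Fix this $m$. Replace $p$ by a smooth function with values in $(0,1]$ that equals $1$ near $\frac12$ and satisfies $\int_0^{1/4}p>\alpha$. Choose it close enough in $L^1$ that $\sigma_m>\frac14$ still holds. Now $b<\frac14$ near $0$ by (9), so $\sigma_\infty\le\frac14$ and $\Gamma>0$. $\square$

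## C. Proof in Section 6

*Proof of Theorem 6.1.* Let $\hat\beta$ be the empirical survival function of $1-U$. The upper-bound proofs use only $F$, $\beta$, the bound $\mathbb E\zeta^2\le1/n$, and, for the second rate, concavity.

Suppose $U$ has a continuous CDF, and let $p(v)$ be the error probability at its $v$-quantile. Then (9) holds. If $p$ is non-decreasing, its integral is convex, so $b$ is concave.

For Lemmas 5.4 and 5.6, take $U$ uniform. Let the error probability be the same step function $p(u)$ for $u\le\frac12$, and $1$ for $u>\frac12$. Again (9) holds. Beyond $\frac12$, those proofs used only that $p\ge1$ and, in Lemma 5.6, that $p$ is non-decreasing. Where the error probabilities differ, they lie in $[2\alpha,\frac45]$, so the divergence bounds still hold.

For Lemma 5.5, take $U\equiv0$ and error probability $\alpha-\rho$. This doubles every gain in that proof. $\square$

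## D. Limitations and Future Work

Our results concern the choice of stopping time for the thresholds $\hat q_m$. They do not cover procedures that also change the threshold or choose which points to label. As in Definition 3.3 of Ilyas et al. (2026), regret evaluates the expected cost $C$ at $\hat m$, which can differ from the expected realized cost of the stopped predictor.

The hard instances in Theorem 4.2 depend on $n$, so individual instances may admit smaller regret. The constants, including $\Lambda_\star$, are not optimized, and $\pi_1$ is very small for common parameter values. We make no empirical claims about Algorithm 1.
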